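\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}

\title{Short Proofs for Fair Division Among Small Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that indivisible goods are divided among groups whose members have nonnegative additive utilities. The main theorem of G\"olz and Yaghoubizade says that one can find, in polynomial time, a fractionally Pareto optimal allocation that is proportional up to $i$ goods for the $i$-th member of every group. We prove this theorem in full by a short induction. Existence needs only two elementary facts: a linear function attains its maximum on a nonempty polytope, and a homogeneous linear system with more unknowns than equations has a nonzero solution. The algorithm solves a single linear program.

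We also give a short combinatorial proof of their theorem that two couples with such utilities admit a balanced allocation that is envy-free up to one good. For $m$ goods, this proof finds the allocation in $O(m\log m)$ operations.
\end{abstract}

\section{Introduction}
A neighborhood workshop is closing, and the $n$ households that ran it must share out its tools. Everyone in a household can use the tools that it takes home, but they need not agree on which ones matter: Priya wants the lathe, while her partner Tom would much rather have the kiln. Each person would like their household's tools to be worth, in their own eyes, at least a $1/n$ fraction of the whole collection. Since a lathe cannot be cut up, this may be impossible. One therefore asks for \emph{proportionality up to $k$ goods} (PROP$k$), meaning that the person would reach this fraction with $k$ more tools.

G\"olz and Yaghoubizade~\cite{GY26} show that, for nonnegative additive utilities, $k$ need not grow with the number of households. Order the members of each household in any way. Their main theorem gives one efficiently computable allocation that is PROP1 for all first members, PROP2 for all second members, and so on. This allocation is also \emph{fractionally Pareto optimal} (fPO): even if tools could be split, nobody could gain without somebody losing.

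Their proof analyzes an iterative rounding algorithm. It maintains a residual instance of unallocated goods, permitted assignments, surviving agents, and partial bundles. It shows that an associated polytope stays nonempty and that each of its vertices allows an assignment or an agent to be eliminated. Efficiency then comes from a characterization of fPO by weighted welfare, proved with a separating hyperplane. This leads to our question:
\begin{quote}
\emph{Can the same guarantees be proved directly, without the residual instances, the vertices of polytopes, and the welfare weights?}
\end{quote}

\subsection{Techniques and Results}
Section~\ref{sec:prop} gives such a proof of the main theorem \cite[Theorem~4.2]{GY26}, including fPO and polynomial running time. The idea is to prove a statement that suits induction: \emph{every} fractional allocation can be rounded so that the $i$-th member of each group is within $i$ goods of the utility she had before. The inductive step passes to a fractional allocation with smaller support in the same instance, and nothing about earlier steps has to be remembered. Fractional Pareto optimality then follows from a short perturbation argument.

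Section~\ref{sec:ef1}, which is independent of Section~\ref{sec:prop}, treats the other principal existence result of~\cite{GY26}. Two groups with four additive agents in total have a balanced allocation that is \emph{envy-free up to one good} (EF1) \cite[Theorem~3.1 and Corollary~3.2]{GY26}. The original proof rounds a linear program through a case analysis. We replace both the program and the case analysis by one operation, which subtracts two vectors in $\mathbb{R}^3$ with matching signs. This also improves the running time from weakly polynomial to $O(m\log m)$ operations for $m$ goods.

\subsection{Related Work}
Our proof of the main theorem keeps two ideas of G\"olz and Yaghoubizade. One is to start from a proportional fractional allocation of maximum welfare. The other is to compare an agent's index with the amount of split goods held by her group, which is the count behind their Lemma~4.1. Their algorithm in turn builds on Shmoys and Tardos~\cite{ST93}. Moving in the kernel of the constraints that still matter is the method of Beck and Fiala~\cite{BF81}. For groups of size one, PROP1 and fPO were obtained by Barman and Krishnamurthy~\cite{BK19} and by Aziz, Moulin, and Sandomirskiy~\cite{AMS20}. The latter also use the fact that shrinking the support preserves fPO, and our perturbation is a standard convexity argument for this fact. Our contribution here is the inductive formulation, which makes the rest of the original proof unnecessary.

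We know of no proof of the main theorem other than the original. Discrepancy theory gives better asymptotic bounds for large groups: Manurangsi and Meka~\cite{MM26} obtain proportionality up to $O(\sqrt{k})$ goods for groups of size at most $k$, and Shekhovtsov et al.~\cite{SSCK26} replace $k$ by the average group size, up to logarithmic factors. These bounds assert neither fPO nor the exact guarantee for each member.

For two couples, Bu et al.~\cite{BLL25} prove the existence of EF1 allocations for all monotone utilities by a topological argument, and give a separate polynomial-time algorithm for additive ones. Our proof covers only additive utilities. Like that of~\cite{GY26}, it begins with a pairing of goods due to Kyropoulou, Suksompong, and Voudouris~\cite{KSV20}. Replacing two items by their difference is borrowed from the number-partitioning method of Karmarkar and Karp~\cite{KK82}. EF1 can fail for three couples~\cite{GY26}, and Dupr\'e la Tour~\cite{Dup26} shows that $n$ couples may require the removal of $\Omega(\sqrt n)$ goods.

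\section{Preliminaries}
We follow the notation of~\cite{GY26}. There are a set $M=\{1,\dots,m\}$ of goods and a set $\G$ of $n\ge2$ nonempty groups. The members of group $g$ are $(g,1),\dots,(g,|g|)$. Agent $(g,i)$ assigns a value $u_{gi}(\alpha)\ge0$ to each good $\alpha$, and $u_{gi}(B)=\sum_{\alpha\in B}u_{gi}(\alpha)$ for $B\subseteq M$.

In a \emph{fractional allocation} $x$, group $g$ holds a share $x_{\alpha g}\ge0$ of good $\alpha$, and the shares of each good sum to $1$. We write $u_{gi}(x)=\sum_\alpha x_{\alpha g}\,u_{gi}(\alpha)$ and call $x$ \emph{proportional} if $u_{gi}(x)\ge u_{gi}(M)/n$ for all agents. The \emph{support} of $x$ is the set of pairs $(\alpha,g)$ with $x_{\alpha g}>0$. If all shares are $0$ or $1$, we speak of an \emph{allocation} and write $B_g$ for the bundle of group $g$. An allocation is
\begin{itemize}
\item \emph{PROP$k$} for $(g,i)$ if $u_{gi}(B_g\cup S)\ge u_{gi}(M)/n$ for some set $S$ of at most $k$ goods (which can always be taken outside $B_g$);
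\item \emph{EF1} for $(g,i)$ if, for each group $h$, we have $u_{gi}(B_g)\ge u_{gi}(B_h\setminus S)$ for some set $S$ of at most one good;
\item \emph{balanced} if any two bundles differ in size by at most one;
\item \emph{fPO} if no fractional allocation \emph{dominates} it, that is, gives every agent at least as much utility and some agent more.
\end{itemize}

\paragraph{Computation.}
In claims of polynomial time, values are rationals written in binary. Only these claims use outside results, namely two textbook facts \cite[Chapters~3 and~13]{Sch86}. First, an optimal solution of a feasible, bounded rational linear program can be found in polynomial time. Second, so can a nonzero integer solution of a homogeneous rational linear system with more unknowns than equations.

\section{Proportionality for Groups of Any Size}
\label{sec:prop}
Call an allocation a \emph{rounding} of $x$ if its support is contained in that of $x$. When we round, a group can lose only its shares of the goods that $x$ splits. If these shares add up to at most $i$, then its $i$-th member is content however we round. The remaining agents turn out to be fewer than the split goods, so we can shrink the support without changing their utilities.

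\begin{lemma}
\label{lem:round}
Every fractional allocation $x$ has a rounding $\{B_g\}_{g\in\G}$ in which each agent $(g,i)$ satisfies
\begin{equation}
\label{eq:goal}
u_{gi}(B_g\cup S)\ge u_{gi}(x)\qquad\text{for some set $S$ of at most $i$ goods.}
\end{equation}
\end{lemma}
\begin{proof}
We use induction on the size of the support. Let $F$ be the set of goods that $x$ splits between two or more groups. If $F$ is empty, take $x$ itself. Otherwise, let $\mu_g=\sum_{\alpha\in F}x_{\alpha g}$, and call agent $(g,i)$ \emph{exposed} if $i<\mu_g$.

An agent $(g,i)$ who is not exposed satisfies~\eqref{eq:goal} in every rounding of $x$. Indeed, $B_g$ contains all goods that $x$ gives wholly to $g$. The group's other holdings are fractions of goods in $F$ that add up to at most $i$. They are thus worth no more to her than the set $S$ of her $i$ favorite goods in $F$ (or $S=F$, if $|F|<i$).

A group with $\mu_g>0$ has fewer than $\mu_g$ exposed members, and a group with $\mu_g=0$ has none. Since $\sum_g\mu_g=|F|>0$, fewer than $|F|$ agents are exposed. For each $\alpha\in F$, pick two groups with positive shares of $\alpha$, and consider transferring an amount $t_\alpha\in\mathbb{R}$ of $\alpha$ from the first to the second. Keeping the utility of every exposed agent fixed imposes fewer than $|F|$ homogeneous linear equations on the $|F|$ unknowns $t_\alpha$. Take a nonzero solution, and let $d\in\mathbb{R}^{M\times\G}$ be the resulting change in shares. Then $d$ has a negative entry, vanishes outside the support of $x$, and sums to zero on each good. Hence
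\[
x'=x+\lambda d,\qquad\text{where}\quad
\lambda=\min\bigl\{x_{\alpha g}/|d_{\alpha g}| : d_{\alpha g}<0\bigr\},
\]
is a fractional allocation whose support is a proper subset of that of $x$.

The rounding that the induction hypothesis provides for $x'$ is also a rounding of $x$, so it satisfies~\eqref{eq:goal} for the agents who are not exposed. It satisfies~\eqref{eq:goal} for the exposed agents because $u_{gi}(x')=u_{gi}(x)$ for them.
\end{proof}

The main theorem follows by choosing $x$ suitably.

\begin{theorem}[{\cite[Theorem~4.2]{GY26}}]
\label{thm:main}
For any number of groups of any sizes, with nonnegative additive utilities, some fPO allocation is PROP$i$ for each agent $(g,i)$. Such an allocation can be found in (weakly) polynomial time.
\end{theorem}
\begin{proof}
The proportional fractional allocations form a polytope, which contains the equal split $x_{\alpha g}=1/n$. Let $x$ maximize the sum of all agents' utilities over this polytope, and let $z$ be its rounding from Lemma~\ref{lem:round}.

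\medskip\noindent\textbf{Proportionality.}
Since $u_{gi}(x)\ge u_{gi}(M)/n$, inequality~\eqref{eq:goal} shows that $z$ is PROP$i$ for $(g,i)$.

\medskip\noindent\textbf{Fractional Pareto optimality.}
Suppose that a fractional allocation $y$ dominates $z$. The vector $y-z$ sums to zero on each good. It is negative only where $z_{\alpha g}=1$, and there $x_{\alpha g}>0$. So $x+\varepsilon(y-z)$ is a fractional allocation for small $\varepsilon>0$. By linearity it dominates $x$. It is therefore proportional and has a larger sum of utilities, contradicting the choice of $x$.

\medskip\noindent\textbf{Running time.}
We find $x$ by one linear program and reach $z$ by at most $mn$ steps $x\mapsto x+\lambda d$. It remains to check that the numbers stay short. In every step, the equations have coefficients $0$ and $\pm u_{gi}(\alpha)$. We can thus compute an integer vector $d$ whose bit length is bounded by a fixed polynomial in the input size. If the current shares have a common denominator $D$ and $\lambda=x_{\alpha g}/|d_{\alpha g}|$, then the new shares have the common denominator $D\,|d_{\alpha g}|$. All shares lie in $[0,1]$, so their bit lengths remain polynomial over the $mn$ steps.
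\end{proof}

\section{EF1 for Two Couples}
\label{sec:ef1}
Now let there be two groups, $f$ and $s$, with four agents in total. As in~\cite{KSV20,GY26}, we pair up the goods so that one agent is EF1 whenever every pair is split between the groups. Splitting a pair is a choice of sign, and its effect on the other three agents is a vector in $\mathbb{R}^3$.

For each pair, we can choose the sign so that at most one of the three agents objects. If nobody objects twice, we are done. If somebody does, we commit to giving those two pairs opposite signs, which merges two decisions into one.

\begin{lemma}
\label{lem:signs}
For any $v_1,\dots,v_r\in\mathbb{R}^3$, there are signs $\sigma_1,\dots,\sigma_r\in\{-1,1\}$ such that each of the three sums $\sum_j\sigma_jv_j(c)$, for $c=1,2,3$, is nonnegative after deleting at most one of its terms.
\end{lemma}
\begin{proof}
We use induction on $r$. Negating a vector does not affect the claim, so assume that each vector has at most one negative coordinate. If no two vectors are negative in the same coordinate, as is the case for $r\le1$, take all signs positive and delete the negative terms.

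Otherwise, two of the vectors, $v$ and $w$, are negative in the same coordinate and nonnegative in the other two. Thus $v(c)\,w(c)\ge0$ for all $c$. Replace them by the single vector $v-w$ and apply the induction hypothesis. If $v-w$ receives the sign $\sigma$, give $\sigma$ to $v$ and $-\sigma$ to $w$. In the $c$-th sum, this splits the term $\sigma\,(v(c)-w(c))$ into the two terms $\sigma v(c)$ and $-\sigma w(c)$, at least one of which is nonnegative. If the split term was the deleted one, keep a nonnegative part and delete the other part. If not, make the same deletion as before, if there was one.
\end{proof}

\begin{theorem}
\label{thm:ef1}
For two groups with four agents in total, all with nonnegative additive utilities, some balanced allocation is EF1 for every agent. It can be found with $O(m\log m)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
If $m$ is odd, add a good of value $0$ to everyone. We will give the groups equally many goods, so discarding this good at the end leaves a balanced EF1 allocation. Number the goods so that $u_{f1}(1)\ge\dots\ge u_{f1}(m)$. Given signs $\sigma_1,\dots,\sigma_{m/2}$, give good $2j-1$ to $f$ and good $2j$ to $s$ if $\sigma_j=1$, and do the reverse if $\sigma_j=-1$.

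\medskip\noindent\textbf{Envy.}
Whatever the signs, agent $(f,1)$ values her group's good from pair $j$ at least as much as the other group's good from pair $j+1$. So she has no envy once the other group's good from the first pair is removed.

Call the other three agents $c=1,2,3$, with utilities $u_c$, and define
\[
v_j(c)=
\begin{cases}
u_c(2j-1)-u_c(2j) & \text{if $c$ belongs to $f$,}\\
u_c(2j)-u_c(2j-1) & \text{if $c$ belongs to $s$.}
\end{cases}
\]
Then $\sigma_jv_j(c)$ is agent $c$'s value for her group's good from pair $j$, minus her value for the other group's good from that pair. Choose the signs by Lemma~\ref{lem:signs}. After ignoring at most one pair, agent $c$ weakly prefers her own group's bundle. Her group's good from the ignored pair has nonnegative value, so it is enough to remove the other group's good from that pair. This is EF1.

\medskip\noindent\textbf{Running time.}
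After sorting, process the vectors one at a time, negating each if it has two or more negative coordinates. Set aside those with no negative coordinate, and store at most one vector negative in each coordinate. When a second vector arrives for the same coordinate, remove both and process their difference next. There are at most $m/2$ such merges. Finally, give all surviving vectors the sign $+1$ and undo the merges and negations in reverse order. Everything after the sorting takes $O(m)$ operations.
\end{proof}

\section{Conclusion}
Both existence theorems follow from short inductions, one on the support of a fractional allocation and one on the number of pairs of goods. Neither argument settles the conjecture of~\cite{GY26} that any number of couples admit an allocation that is PROP1 for both partners. In Lemma~\ref{lem:round}, protecting both partners whenever $\mu_g>1$ could produce more equations than unknowns.

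Extending Theorem~\ref{thm:ef1} to five agents would also need a further idea, because Lemma~\ref{lem:signs} fails in $\mathbb{R}^4$. However $(1,1,-1,-1)$ and $(1,-1,1,-1)$ are signed, both are negative in some coordinate.

\end{document}
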